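\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\pre}{\mathit{pre}}
\newcommand{\add}{\mathit{add}}
\newcommand{\del}{\mathit{del}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\Tie}{\mathit{Tie}}
\newcommand{\Sel}{\mathit{Sel}}
\newcommand{\Grp}{\mathit{Grp}}
\newcommand{\On}{\mathit{On}}
\newcommand{\Ne}{\mathit{Ne}}
\newcommand{\Cl}{\mathit{Cl}}

\title{When Do Two STRIPS Action Schemas Leave the Same State Traces?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action models can be learned from traces that record states and action names
but no action arguments. Different schemas may produce exactly the same traces
of this kind. We ask when this happens, and how many parameters are needed to
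reproduce the traces of a given schema. We consider STRIPS with positive
preconditions, allow several parameters to denote the same object, and compare
schemas on all states.

Equivalent schemas always share a canonical \emph{core}. Among schemas in which
every delete effect is a precondition and no add effect is, the core determines
the behaviour, and both questions are NP-complete. Our main result is that
neither condition can be dropped. For bounded predicate arity, dropping either
one makes equivalence $\Pi_2^p$-complete and parameter minimisation
$\Sigma_3^p$-complete, and a schema can then have exponentially many
non-isomorphic equivalents with the fewest parameters. This holds even for
schemas without add effects, and even for schemas that change at most one unary
fact per step. We also show that it is decidable, and $\Pi_2^p$-complete for
bounded arity, whether two domains over the same predicates have the same plans,
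read as sequences of action names, on all instances.
\end{abstract}

\section{Introduction}

A domain-independent planner needs a symbolic description of the available
actions. Writing one takes expertise, and domain model acquisition tries to
obtain it from observed executions instead. Balyo et al.~\cite{balyo} study this
task for logs that show complete states and the name of each executed action,
but not the objects it was applied to. Their learner has to find even the number
of parameters, and it searches for the smallest number that fits the log.

Such logs raise a question that comes before any learning algorithm. If we could
see \emph{every} transition of an action, what would we know about its schema?
In particular, how many parameters does the action really need, and is the
schema with that many parameters unique? The answer also matters for evaluation.
Balyo et al.\ compare learned and reference schemas atom by atom. They note that
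different schemas can generate the same plans, and suggest that this semantic
equivalence may be undecidable.

In this paper, we answer these questions for the STRIPS semantics of Balyo et
al., comparing schemas on all states. The answer depends on two features that
look harmless: \emph{unchecked deletes}, which are delete effects that are not
preconditions, and \emph{guards}, which are preconditions that the action adds
again and that can cancel a delete. Schemas with neither feature are
\emph{clean} and behave like conjunctive queries. Either feature alone destroys
uniqueness and moves parameter minimisation up two levels of the polynomial
hierarchy (Table~\ref{tab:results}). Equality of plans turns out to be decidable
when the domains share their predicates and action names, plans are recorded by
action names, and all instances are considered.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
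\toprule
Schemas & Same transitions? & Do $k$ parameters suffice? &
Smallest equivalents in the class\\
\midrule
clean & NP-complete & NP-complete & unique\\
guards allowed & $\Pi_2^p$-complete & $\Sigma_3^p$-complete &
can be exponentially many\\
unchecked deletes allowed & $\Pi_2^p$-complete & $\Sigma_3^p$-complete &
can be exponentially many\\
both allowed & $\Pi_2^p$-complete & $\Sigma_3^p$-complete &
can be exponentially many\\
\bottomrule
\end{tabular}
\caption{Results for bounded predicate arity. Size is the number of parameters,
and schemas are counted up to renaming.}
\label{tab:results}
\end{table}

\section{Preliminaries}

We are given a finite hierarchy of types and a finite set of typed predicates.
A \emph{state} over a finite set $O$ of typed objects is a set of facts over
$O$. An \emph{action schema} consists of a finite set $X$ of typed parameters
and sets $\pre$, $\add$ and $\del$ of atoms over $X$. There are no constants and
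no negative preconditions. A \emph{substitution} $\sigma\colon X\to O$ sends
each parameter to an object of its type or of a subtype. It need not be
injective. We freely use parameters as objects, and write $E\sigma$ for the
image of a set $E$.

A substitution $\sigma$ is \emph{applicable} in $S$ if $\pre\,\sigma\subseteq S$.
It then \emph{explains} the \emph{transition} $(O,S,S')$ with
$S'=(S\setminus\del\,\sigma)\cup\add\,\sigma$. We write $T(a)$ for the set of
all transitions explained by substitutions of the schema $a$.

For a schema $a$ with parameters $X_a$, put
\[
P_a=\pre,\qquad A_a=\add\setminus\pre,\qquad D_a=\del\setminus\add .
\]
We call $A_a$ and $D_a$ the \emph{visible effects}. The set $G_a$ of
\emph{guards} consists of the atoms of $\add\cap\pre$ whose predicate occurs in
$D_a$. For every applicable $\sigma$ we have
\[
S'=(S\setminus D_a\sigma)\cup A_a\sigma\cup G_a\sigma ,
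\]
because atoms of $\del\cap\add$ are added back, and the images of the remaining
atoms of $\add\cap\pre$ already lie in $S\setminus D_a\sigma$. We therefore
identify $a$ with $(X_a,P_a,A_a,D_a,G_a)$. Two schemas are \emph{isomorphic} if
these tuples differ by a type-preserving renaming of parameters. An
\emph{unchecked delete} is an atom of $D_a\setminus P_a$. A schema is
\emph{clean} if it has no guards and no unchecked deletes.

\begin{example}
Guards cannot simply be dropped. Take the preconditions $p(x),p(y)$, the delete
effect $p(x)$ and the guard $p(y)$. Binding $x$ and $y$ to the same object
leaves the state unchanged. Without the guard, every application removes a fact.
\end{example}

\section{Related Work}

The relevant work falls into three groups.

The first group learns action models. SAM~\cite{sam} uses logged arguments.
Balyo et al.~\cite{balyo} remove them and show that fitting a given log with $k$
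parameters is in NP and hard for graph isomorphism. Later work considers traces
with incomplete actions and states~\cite{jansen,goesgens}. Reiter, Gebler and
Geffner~\cite{reiter} learn from states and action names by gradient descent.
They count a model as correct if it generates the same successors in every
state, and they test this on sampled states. This is the criterion we study,
although their schemas have negative preconditions and injective bindings.

The second group compares planning models. Shoeeb and McCluskey~\cite{shoeeb}
and Chrpa et al.~\cite{chrpa} study equivalence up to renaming. Lequen, Cooper
and Maris~\cite{lequen} show that isomorphism of propositional STRIPS instances
is complete for graph isomorphism, and that several embedding problems are
NP-complete. Closest to us is D-VAL~\cite{dval}, whose \emph{reach set} of an
operator is our $T(a)$. It compares the reachability relations of two domains up
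to a renaming of predicates. Its operators must have their deletes among their
preconditions and their adds outside them, so they are clean. We treat the clean
case as a baseline, and our main theorem concerns the schemas that this
assumption excludes.

The third group is database theory, from which we borrow several ideas. Using a
formula as its own test instance, and minimising it to a core, are due to
Chandra and Merlin~\cite{cm}; see also~\cite{hn}. Homomorphisms that must
preserve part of a query exactly occur in work on bag
semantics~\cite{cv,cohen}. Containment of conjunctive queries is
$\Pi_2^p$-complete with inequalities~\cite{vdm,kmt}, and with atomic negation
for bounded arity~\cite{mst}. As in such proofs, we let the state choose the
values of universal variables. Minimal queries with inequalities are known not
to be unique~\cite{admt}. These results do not transfer directly. A schema has
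no negative conditions, and a substitution that violates an intended inequality
or negation still produces a transition, which the other schema must match. We
know of no earlier complexity classification of the problems below for general
STRIPS schemas.

\section{Comparing and Minimising Action Schemas}

We first state the problems. We then find an invariant shared by all equivalent
schemas, and use it to determine the complexity.

\subsection{Task}

Schemas $a$ and $b$ are \emph{equivalent}, written $a\equiv b$, if $T(a)=T(b)$.
Every state is the initial state of some instance. Hence two domains have the
same argument-free state traces exactly when their schemas of the same name are
equivalent. We consider three problems.
\begin{itemize}
\item \textsc{Equivalence}: given schemas $a$ and $b$, is $a\equiv b$?
\item \textsc{Arity}: given a schema $a$ and a number $k$, is $a$ equivalent to
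some schema with at most $k$ parameters? When we restrict the input to a class,
the schema sought remains unrestricted.
\item \textsc{Plan Equivalence}: given two domains with the same types,
predicates and action names, do they have the same plans, read as sequences of
action names, for every object set, initial state and set of goal facts?
\end{itemize}

\begin{example}
Let $b_1$ and $b_2$ both require $q(x,x),q(x,y),q(y,y)$ and both delete $p(x)$
and $p(y)$. In addition, $b_1$ requires $p(x)$ and $b_2$ requires $p(y)$. Then
$b_1\equiv b_2$. If one schema is applied to objects that both satisfy $p$, the
other uses the same substitution. If only one of the objects satisfies $p$, the
other schema binds both parameters to it. Two parameters are necessary, since
two facts can be deleted at once. Yet $b_1$ and $b_2$ are not isomorphic.
\end{example}

\subsection{What the Transitions Determine}

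The \emph{skeleton} of $a$ is the clean schema
$\sk(a)=(X_a,P_a\cup D_a,A_a,D_a,\emptyset)$. A \emph{morphism} $f\colon b\to a$
between clean schemas is a substitution $f\colon X_b\to X_a$ with
\[
P_bf\subseteq P_a,\qquad A_bf=A_a,\qquad D_bf=D_a .
\]
It implies $T(a)\subseteq T(b)$: if $\sigma$ explains a transition for $a$, then
$\sigma\circ f$ explains it for $b$. A \emph{core} is a clean schema whose
endomorphisms are all bijective. A \emph{core of $a$} is a core with morphisms
to and from $\sk(a)$.

\begin{lemma}\label{lem:core}
Let $c$ be a core of $b$. Then $|X_b|\ge|X_c|$, and equality implies that
$\sk(b)$ is isomorphic to $c$. Every schema has a core, unique up to
isomorphism.
\end{lemma}
\begin{proof}
Take morphisms $f\colon c\to\sk(b)$ and $f'\colon\sk(b)\to c$. The endomorphism
$f'\circ f$ is a permutation, so its inverse is one of its powers. Composing
$f'$ with that power, we may assume that $f'\circ f$ is the identity. Thus $f$
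is injective, and if $|X_b|=|X_c|$ it is an isomorphism with inverse $f'$.
Applying this to two cores of one schema gives uniqueness.

For existence, let $f$ be a non-bijective endomorphism of a clean schema
$(X,P,A,D,\emptyset)$. Then $(Xf,Pf,A,D,\emptyset)$ is clean and has fewer
parameters, and $f$ and the inclusion are morphisms between the two. Repeating
this step from the skeleton ends in a core.
\end{proof}

\begin{theorem}\label{thm:invariant}
Equivalent schemas have isomorphic cores. Their visible effects agree up to a
type-preserving renaming of the parameters occurring in them.
\end{theorem}
\begin{proof}
Let $a\equiv b$. Take $X_a$ as the objects and apply $a$ with the identity
substitution in the state $P_a\cup D_a$. Exactly the facts $A_a$ appear, and
exactly the facts $D_a$ disappear. Some $f\colon X_b\to X_a$ explains this
transition for $b$, so
\[
P_bf\subseteq P_a\cup D_a,\qquad A_a\subseteq A_bf,\qquad D_a\subseteq D_bf .
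\]
Hence $|A_a|\le|A_b|$ and $|D_a|\le|D_b|$, and by symmetry both are equalities.
It follows that $A_bf=A_a$ and $D_bf=D_a$, so $f$ is a morphism
$\sk(b)\to\sk(a)$. Symmetrically there is a morphism $f'$ in the other
direction, so a core of $a$ is a core of $b$.

The maps $f$ and $f'$ send the parameters of the visible effects of one schema
onto those of the other, so they are bijective on these sets. Their composition
is a permutation that sends each parameter to one of the same type or a subtype.
Following its cycles shows that it preserves types, and then so does $f$.
\end{proof}

\subsection{Complexity}

For clean schemas, the argument of Chandra and Merlin~\cite{cm} now applies.

\begin{theorem}\label{thm:clean}
Two clean schemas are equivalent if and only if their cores are isomorphic. The
core of a clean schema has the fewest parameters of all equivalent schemas, and
up to isomorphism it is the only clean one with that many. For clean inputs,
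\textsc{Equivalence} and \textsc{Arity} are NP-complete.
\end{theorem}
\begin{proof}
A clean schema is its own skeleton, so it is equivalent to its core. The first
two claims follow from Theorem~\ref{thm:invariant} and Lemma~\ref{lem:core}. A
witness for \textsc{Equivalence} is a morphism in each direction. A witness for
\textsc{Arity} is an endomorphism with at most $k$ parameters in its image. For
hardness, view a loopless graph as a schema without effects whose preconditions
are its edges, in both directions. The disjoint union of a graph $H$ and a
triangle is equivalent to the triangle exactly when $H$ is 3-colourable. This is
also exactly when it has an endomorphism with an image of size at most three.
\end{proof}

For general schemas we also need a weaker comparison. Write $a\preceq b$ if for
every $(O,S,S')\in T(a)$ there is $(O,S,S'')\in T(b)$ with $S'\subseteq S''$.

\begin{lemma}\label{lem:plans}
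Two domains with schemas $a_l$ and $b_l$ for each name $l$ are plan equivalent
if and only if $a_l\preceq b_l\preceq a_l$ for all $l$.
\end{lemma}
\begin{proof}
``$\Rightarrow$'' Given $(O,S,S')\in T(a_l)$, take the instance with initial
state $S$ and goal $S'$. The sequence $\langle l\rangle$ is a plan in the first
domain and hence in the second. This gives $a_l\preceq b_l$, and the other
direction is symmetric.

``$\Leftarrow$'' A substitution applicable in a state is applicable in every
superset, and its result there contains the original result. By induction, each
domain can follow any execution of the other with the same names and with states
that contain the original ones. In particular, it reaches the goal.
\end{proof}

\begin{theorem}\label{thm:upper}
All three problems are decidable. For every fixed bound on predicate arity,
\textsc{Equivalence} and \textsc{Plan Equivalence} are in $\Pi_2^p$, and
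\textsc{Arity} is in $\Sigma_3^p$.
\end{theorem}
\begin{proof}
To check $T(a)\subseteq T(b)$ or $a\preceq b$, it suffices to consider
transitions with at most $|X_a|$ objects. Indeed, let $\sigma$ be applicable for
$a$ in $S$, let $O_0$ be its range, and let $S_0$ consist of the facts of $S$
over $O_0$. Then $\sigma$ is applicable in $S_0$. Any substitution into $O_0$
that is applicable in $S_0$ is applicable in $S$ and leaves $S\setminus S_0$
untouched. So a response of $b$ on $(O_0,S_0)$ is also a response on $S$.

Both relations thus say that for every state on at most $|X_a|$ objects and
every substitution for $a$, there is a suitable substitution for $b$. This is a
finite check, and for bounded arity the states have polynomial size.
Lemma~\ref{lem:plans} covers plans. For \textsc{Arity} we may assume $k<|X_a|$,
guess the schema, which has polynomial size for bounded arity, and test
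equivalence.
\end{proof}

Our main result is that these bounds are tight for each of two small classes.
\begin{itemize}
\item[(I)] Schemas without unchecked deletes in which $A=\emptyset$ and $D$ is a
single unary atom. Guards are allowed. Each transition removes one fact or
changes nothing.
\item[(II)] Schemas without add effects, and hence without guards. Unchecked
deletes are allowed.
\end{itemize}

\begin{theorem}\label{thm:main}
The following holds for each of the classes (I) and (II), with a single type and
three fixed predicates of arities $1$, $2$ and $6$.
\begin{enumerate}
\item \textsc{Equivalence} is $\Pi_2^p$-complete and \textsc{Arity} is
$\Sigma_3^p$-complete.
\item For every $n\ge1$, the class contains $2^n$ pairwise non-isomorphic,
equivalent schemas with $O(n)$ parameters, each having the fewest parameters of
any schema equivalent to it.
\end{enumerate}
Moreover, \textsc{Plan Equivalence} is $\Pi_2^p$-complete for domains over these
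predicates that consist of one schema of class (II).
\end{theorem}

We reduce from formulas $\Phi=\exists U\,\forall V\,\exists W\,\varphi$ with
$U\neq\emptyset$ and $\varphi$ in 3-CNF. An assignment $\mu$ of $U$ is
\emph{good} if it makes $\forall V\,\exists W\,\varphi$ true. Deciding whether a
given $\mu$ is good is $\Pi_2^p$-complete, and deciding whether a good $\mu$
exists is $\Sigma_3^p$-complete~\cite{stockmeyer,wrathall}.

A reduction to \textsc{Arity} has to control every small schema, however it is
written. We set $k$ to the size of the core. By Theorem~\ref{thm:invariant} and
Lemma~\ref{lem:core}, a solution can then only choose its guards and which
deletes to check. We make this choice encode $\mu$.

\begin{lemma}\label{lem:reduction}
For each of the two classes, one can construct in polynomial time from $\Phi$ a
schema $a$ in the class and its core $c$, and from $\Phi$ and $\mu$ a schema
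$b_\mu$ in the class with skeleton $c$. They use the three fixed predicates,
their number of parameters is linear in the number of variables and clauses of
$\Phi$, and:
\begin{itemize}
\item[(i)] The identity is the only endomorphism of $c$, and the $b_\mu$ are
pairwise distinct.
\item[(ii)] If $\mu$ is good, then $a\equiv b_\mu$.
\item[(iii)] If $\sk(b)=c$ and $a\equiv b$, then a good assignment exists. If
moreover $b=b_\mu$, then $\mu$ is good. For class (II), the hypothesis
$a\equiv b$ can be weakened to $a\preceq b\preceq a$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:reduction}]
Membership is Theorem~\ref{thm:upper}. By (ii) and (iii), $a\equiv b_\mu$ holds
exactly when $\mu$ is good. For class (II) the same is true of
$a\preceq b_\mu\preceq a$, which is plan equivalence by Lemma~\ref{lem:plans}.

Let $k=|X_c|$. If $\mu$ is good, then $b_\mu$ is equivalent to $a$ and has $k$
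parameters. Conversely, let $b\equiv a$ have at most $k$ parameters. By
Theorem~\ref{thm:invariant} and Lemma~\ref{lem:core} it has exactly $k$, and
after renaming $\sk(b)=c$. By (iii), a good assignment exists.

Finally, take $|U|=n$, $V=W=\emptyset$ and no clauses. All $2^n$ assignments are
good. An isomorphism between two of the $b_\mu$ is an endomorphism of $c$, so by
(i) they are pairwise non-isomorphic.
\end{proof}

The rest of this section proves Lemma~\ref{lem:reduction}.

\subsubsection*{The Formula Gadget}

Both constructions have effects on one unary predicate $p$ only. We describe
them with further predicates $Q_1,\dots,Q_m$ of arity between one and five,
where $m$ is linear in the number of variables and clauses. These are
abbreviations. Every schema has additional parameters $t_1,\dots,t_m$ with
preconditions $\mathit{next}(t_j,t_{j+1})$ for $j<m$, and $Q_j(\vec x)$ stands
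for $\mathit{tab}(t_j,\vec x)$, padded by repeating its last argument. In every
state that we exhibit, the $\mathit{next}$-facts are exactly this directed path,
so every applicable substitution fixes each $t_j$. Whenever we derive one
substitution from another, we keep the values of the $t_j$. We can therefore
leave these parameters out of the discussion.

An \emph{anchor} is a parameter $x$ with a precondition $\mathit{Is}_x(x)$ whose
predicate is used nowhere else. In our test states $\mathit{Is}_x$ holds of one
object only, which determines the value of $x$. Both constructions have anchors
$0$, $1$ and $z$, a parameter $h$, and a parameter $y_v$ for each variable $v$
of $\Phi$. To \emph{tie $x$ with range $R$} means to add the preconditions
$\Tie_x(h,x)$ and $\Tie_x(z,x')$ for all $x'\in R$.

The gadget $F$ ties every $y_v$ with range $\{0,1\}$. For the $j$-th clause,
with variables $v_1,v_2,v_3$, it contains $\Cl_j(y_{v_1},y_{v_2},y_{v_3})$ and
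all atoms $\Cl_j(i_1,i_2,i_3)$ for which $(i_1,i_2,i_3)\in\{0,1\}^3$ satisfies
the clause. The following is immediate.
\begin{itemize}
\item[($*$)] In a state whose $\Tie_{y_v}$- and $\Cl_j$-facts are exactly those
of $F$, a substitution satisfying $F$ either fixes $h$ and all $y_v$, or sends
$h$ to $z$ and the $y_v$ to an assignment in $\{0,1\}$ that satisfies $\varphi$.
\end{itemize}
For each $v\in U\cup V$ there will be one $\Sel_v$-atom with first argument
$y_v$. The other $\Sel_v$-atoms have first argument $0$ or $1$ and are called
\emph{rows}.

\subsubsection*{Class (I): Guards}

Add an anchor $g$, and for each $v\in U\cup V$ an anchor $e_v$ and parameters
$\alpha_v,\beta_v$. Put $\Gamma_v=\{\alpha_v,\beta_v\}$ for $v\in U$ and
$\Gamma_v=\{\beta_v\}$ for $v\in V$. The set $C$ contains $F$, the anchor atoms,
$p(z)$, $\On(h)$, and for each $v\in U\cup V$:
\begin{itemize}
\item[(a)] $\Sel_v(y_v,\alpha_v,\beta_v)$ and the rows $(1,e_v,g)$, $(0,g,e_v)$,
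$(0,z,z)$, $(1,z,z)$;
\item[(b)] $p(x)$, $\On(x)$ and $\Grp_v(x)$ for all
$x\in\Gamma_v\cup\{g,e_v\}$;
\item[(c)] if $v\in V$, the atoms tying $\alpha_v$ with range $\{z,g\}$.
\end{itemize}
All schemas here have $A=\emptyset$ and $D=\{p(z)\}$. The schema $c$ has
preconditions $C$ and no guards. The schema $a$ has a further parameter $w_v$
for each $v\in U\cup V$. Its preconditions are $C$ and all
$p(w_v),\On(w_v),\Grp_v(w_v)$, and its guards are $p(g)$ and all $p(w_v)$.

Given $\mu$, let $\kappa_v=\alpha_v$ if $v\in U$ and $\mu(v)=0$, and let
$\kappa_v=\beta_v$ for all other $v\in U\cup V$. The schema $b_\mu$ has
preconditions $C$, and its guards are $p(g)$ and all $p(\kappa_v)$.

We call $x$ \emph{guarded} if $p(x)$ is a guard. An application leaves the state
unchanged if some guarded parameter has the same value as $z$. Otherwise it
removes $p$ from the value of $z$.

\begin{proof}[Proof of Lemma~\ref{lem:reduction} for class (I)]
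(i) An endomorphism of $c$ fixes the anchors. It cannot send $h$ to $z$, because
$\On(z)\notin C$. By ($*$) it fixes $h$ and all $y_v$, and then by (a) all
$\alpha_v,\beta_v$. So $c$ is a core. It is the core of $a$, since the inclusion
and the map sending every $w_v$ to $g$ are morphisms. Distinct $\mu$ give
distinct guards.

(ii) Let $\mu$ be good. An applicable substitution for $b_\mu$ extends to one
for $a$ with the same result, by giving $w_v$ the value of $\kappa_v$.

Conversely, let $\sigma$ be applicable for $a$ in $S$, and put $s=\sigma(z)$. If
$\sigma(g)=s$, or if no $w_v$ and no $\kappa_v$ has the value $s$, then the
restriction of $\sigma$ gives the same result for $b_\mu$. Otherwise
$\sigma(g)\ne s$ and $\On(s)\in S$. Let $J=\{v:\sigma(w_v)=s\}$, so that $a$
leaves $S$ unchanged exactly when $J\neq\emptyset$. For $v\in V$, set $\nu(v)=1$
if $\sigma(e_v)=s$ and $\nu(v)=0$ otherwise. Extend $\mu\cup\nu$ to an
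assignment $\lambda$ satisfying $\varphi$.

Let $\tau$ agree with $\sigma$ on the anchors, and put $\tau(h)=s$,
$\tau(y_v)=\sigma(\lambda(v))$ and
\[
(\tau(\alpha_v),\tau(\beta_v))=
\begin{cases}
(s,s) & \text{if } v\in J,\\
(\sigma(e_v),\sigma(g)) & \text{if } v\notin J,\ \lambda(v)=1,\\
(\sigma(g),\sigma(e_v)) & \text{if } v\notin J,\ \lambda(v)=0.
\end{cases}
\]
Then $\tau$ satisfies $F$, $\On(h)$ and (a). It satisfies (b), where for
$v\in J$ we use $\sigma(w_v)=s$. It satisfies (c), because $\lambda(v)=1$ means
$\sigma(e_v)=s$ for $v\in V$. So $\tau$ is applicable.

For $v\notin J$ we have $\tau(\kappa_v)=\sigma(g)\neq s$, except when $v\in V$
and $\nu(v)=0$, in which case $\tau(\kappa_v)=\sigma(e_v)\ne s$. Hence some
guarded parameter has the value $s$ exactly when $J\ne\emptyset$, and the
results agree.

(iii) Let $\sk(b)=c$ and $b\equiv a$. The schema $a$ is not applicable in the
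state $C\setminus\{p(z)\}$, since $z$ is an anchor. Neither is $b$, so $P_b=C$.
Let $K$ be the set of guarded parameters of $b$. Each of them is an anchor other
than $z$ or lies in some $\Gamma_v$.

First we show that $K$ meets every $\Gamma_v$. In the state
$C\cup\{\On(z),\Grp_v(z)\}$, apply $a$ by fixing $X_c$, sending $w_v$ to $z$,
and sending the other $w_{v'}$ to $g$. Nothing changes. To match this, $b$ must
send some $x\in K$ to $z$. Anchors are fixed, so $x\in\Gamma_{v'}$ for some
$v'$, and the precondition $\Grp_{v'}(x)$ forces $v'=v$.

For $u\in U$, put $\mu(u)=1$ if $\beta_u\in K$. Otherwise $\alpha_u\in K$, and
we put $\mu(u)=0$. For $b=b_\mu$ this recovers $\mu$. We show that $\mu$ is good.

Let $\nu$ be an assignment of $V$. Let $\sigma\colon X_c\to X_c$ send to $z$ all
members of all $\Gamma_v$, all $e_u$ with $u\in U$, and all $e_v$ with $v\in V$
and $\nu(v)=1$. Let it fix everything else. In the state $C\sigma$, the schema
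$a$ removes $p(z)$ by using $\sigma$ and sending every $w_v$ to $g$. Let $\tau$
explain this transition for $b$. Then $\tau$ sends no member of $K$ to $z$.

If $\tau$ fixed the $y_v$, then by (a) it would send all of $\Gamma_u$ to $z$
for $u\in U$, which is impossible. By ($*$), $\tau(h)=z$ and
$\lambda(v)=\tau(y_v)$ satisfies $\varphi$. Since $K$ meets $\Gamma_v$, the rows
ending in $z,z$ cannot be used. So for $v\in U\cup V$,
\[
(\lambda(v),\tau(\alpha_v),\tau(\beta_v))\in
\{(1,\sigma(e_v),g),\ (0,g,\sigma(e_v))\}.
\]
If $\sigma(e_v)=z$, then $\beta_v\in K$ forces the first triple and
$\alpha_v\in K$ forces the second. This gives $\lambda=\mu$ on $U$, and
$\lambda(v)=1$ whenever $\nu(v)=1$. If $\nu(v)=0$, then $\sigma(e_v)=e_v$, while
(c) gives $\tau(\alpha_v)\in\{z,g\}$, so $\lambda(v)=0$. Thus $\lambda$ extends
$\mu\cup\nu$.
\end{proof}

\subsubsection*{Class (II): Unchecked Deletes}

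We start again from $F$. Each $u\in U$ now has three deletes, on parameters
$\alpha_u,\beta_u,\gamma_u$. The schema $a$ checks the third and uses an extra
parameter. The extra parameter can only be saved by checking one of the first
two, and this choice gives the value of $u$.

For $u\in U$, add parameters $\alpha_u,\beta_u,\gamma_u,\rho_u,r_u$, and put
$\Gamma_u=\{\alpha_u,\beta_u,\gamma_u\}$ and $\Delta_u=\Gamma_u\cup\{h,z\}$. For
$v\in V$, add parameters $\gamma_v,r_v$ and an anchor $e_v$. The set $N$
contains $F$, the anchor atoms, $p(0)$, and the following atoms for all $u\in U$
and $v\in V$:
\begin{itemize}
\item[(a)] $\Ne_u(\delta,\delta')$ for all $\delta,\delta'\in\Delta_u$, except
when $\delta=\delta'\in\Gamma_u$;
\item[(b)] $p(\rho_u)$, the atoms $\Ne_u(\delta,\rho_u)$ for
$\delta\in\{\alpha_u,\beta_u,h,z\}$, and the atoms tying $\rho_u$ with range
$\Delta_u\cup\{\rho_u\}$;
\item[(c)] $p(r_u)$, $\Sel_u(y_u,\alpha_u,\beta_u,\gamma_u,r_u)$, and the rows
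$(i,\delta_1,\delta_2,\delta_3,\delta)$ for all
$\delta_1,\delta_2,\delta_3\in\Delta_u$ and
$(i,\delta)\in\{(1,\delta_1),(0,\delta_2),(0,\delta_3),(1,\delta_3)\}$;
\item[(d)] $p(r_v)$, $\Sel_v(y_v,\gamma_v,r_v)$, and the rows
$(1,\gamma_v,\gamma_v)$, $(1,\gamma_v,e_v)$, $(1,e_v,e_v)$, $(0,e_v,0)$.
\end{itemize}
Let $Z=\bigcup_{u\in U}\Delta_u\cup\{\gamma_v:v\in V\}$. The schemas $c$, $a$
and $b_\mu$ have no add effects, and their delete effects are
$D=\{p(x):x\in Z\}$. Note that $N\cap D=\emptyset$.

The schema $c$ has preconditions $N\cup D$. The schema $a$ has a further
parameter $w_u$ for each $u\in U$. Its preconditions are $N$ and, for all
$u\in U$:
\begin{itemize}
\item[(e)] $p(\gamma_u)$, $p(w_u)$, $\Tie_{\rho_u}(z,w_u)$, and
$\Ne_u(\delta,w_u)$ for $\delta\in\{\gamma_u,h,z\}$.
\end{itemize}
Given $\mu$, let $(\kappa_u,\kappa'_u)$ be $(\alpha_u,\beta_u)$ if $\mu(u)=1$,
and $(\beta_u,\alpha_u)$ otherwise. The schema $b_\mu$ has preconditions
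$N\cup\{p(\kappa_u):u\in U\}$.

\begin{proof}[Proof of Lemma~\ref{lem:reduction} for class (II)]
(i) An endomorphism of $c$ fixes the anchors and permutes $Z$, so it does not
send $h$ to $z$. By ($*$) it fixes $h$ and all $y_v$. The ties then fix the
$\rho_u$, and the $\Sel$-atoms fix the remaining parameters. So $c$ is a core.
It is the core of $a$, since the inclusion and the map $w_u\mapsto\alpha_u$ are
morphisms between $c$ and $\sk(a)$. Distinct $\mu$ give distinct preconditions.

(ii) Let $\mu$ be good. Let $\sigma$ be applicable in $S$ for one of $a$ and
$b_\mu$, the \emph{source}. We match it with the other, the \emph{target}. Call
a source parameter $x$ \emph{present} if $p(\sigma(x))\in S$, and \emph{absent}
otherwise. For each $u$, at least one of $\kappa_u,\gamma_u$ is present. If both
are present for every $u$, we reuse $\sigma$, giving $w_u$ the value of
$\kappa_u$ if the target is $a$.

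Otherwise, for $v\in V$ set $\nu(v)=1$ if $\gamma_v$ or $e_v$ is present, and
$\nu(v)=0$ if neither is. Extend $\mu\cup\nu$ to an assignment $\lambda$
satisfying $\varphi$. We define a map $\theta$ from target parameters to source
parameters and use the substitution $\sigma\circ\theta$.

The map $\theta$ fixes the anchors, sends $h$ to $z$, and sends each $y_v$ to
$\lambda(v)$. If $\nu(v)=1$, it fixes $\gamma_v$ and sends $r_v$ to a present
member of $\{\gamma_v,e_v\}$. If $\nu(v)=0$, it sends $\gamma_v$ to $e_v$ and
$r_v$ to $0$. For $u\in U$ its values are as follows, the last column applying
only when the target is $a$.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Case & $\kappa_u$ & $\kappa'_u$ & $\gamma_u$ & $\rho_u$ & $r_u$ & $w_u$\\
\midrule
1. $\kappa_u$ and $\gamma_u$ present &
$\kappa_u$ & $\kappa'_u$ & $\gamma_u$ & $\rho_u$ & $\kappa_u$ & $\kappa_u$\\
2. $\kappa_u$ absent (the source is $a$) &
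$\gamma_u$ & $h$ & $\kappa'_u$ & $w_u$ & $\gamma_u$ & --\\
3. $\gamma_u$ absent (the source is $b_\mu$) &
$h$ & $\kappa'_u$ & $\kappa_u$ & $\rho_u$ & $\kappa_u$ & $\rho_u$\\
\bottomrule
\end{tabular}
\end{center}
Every target parameter with a $p$-precondition is sent to a present parameter.
We check that $\theta$ sends all other preconditions to source preconditions.
\begin{itemize}
\item For $F$, this holds because $\lambda$ satisfies $\varphi$.
\item For (a), $\theta$ maps $\Delta_u$ into itself, is injective on $\Gamma_u$,
and sends $h,z$ to $z$. So no excluded pair arises.
\item The $\Ne_u$-atoms of (b) go to atoms of (b) in cases 1 and 3, and to atoms
of (e) in case 2. Those of (e) go to atoms of (a) in case 1, and to atoms of (b)
in case 3.
\item Every $\Tie_{\rho_u}$-atom goes to $\Tie_{\rho_u}(z,x)$ with
$x\in\Delta_u\cup\{\rho_u\}$ or, in case 2, with $x=w_u$.
\item The rows of (c) and (d) go to rows. The $\Sel_u$-atom containing $y_u$
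goes to a row, because $\lambda(u)=\mu(u)$ and $\theta(r_u)$ equals
$\theta(\kappa_u)$ or $\theta(\gamma_u)$. The $\Sel_v$-atom containing $y_v$
goes to a row because $\lambda(v)=\nu(v)$.
\end{itemize}
Hence $\sigma\circ\theta$ is applicable. Some $u$ is in case 2 or 3, so
$h\in Z\theta$. The sets $Z$ and $Z\theta$ therefore differ only in $\kappa_u$
in case 2, in $\gamma_u$ in case 3, and in $\gamma_v,e_v$ when $\nu(v)=0$. All
of these are absent, so both substitutions remove the same facts from $S$.

(iii) Let $\sk(b)=c$ and $a\preceq b\preceq a$. Then
$P_b=N\cup\{p(x):x\in K\}$ for some $K\subseteq Z$. The schema $b$ may have
guards, but only on $0$, the $\rho_u$, and the $r_v$ with $v\in U\cup V$. The
schemas $a$ and $b$ are applicable in the same states.

In particular, $b$ is applicable in the state $P_a$. There $h$ and $z$ can only
be sent to $h$ or $z$, neither of which satisfies $p$. So $h,z\notin K$.
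Likewise $a$ is applicable in the state $P_b$, so by (e) this state contains an
$\Ne_u$-fact whose two arguments both satisfy $p$. If
$\alpha_u,\beta_u\notin K$, its first argument must be $\gamma_u$. Its second
then lies in $\{\alpha_u,\beta_u,h,z\}$, a contradiction.

We can therefore put $\mu(u)=1$ if $\alpha_u\in K$ and $\mu(u)=0$ otherwise, and
have $\kappa_u\in K$ for every $u$. For $b=b_\mu$ this recovers $\mu$. We show
that $\mu$ is good.

Let $\nu$ be an assignment of $V$, and let $S=P_a\cup\{p(e_v):\nu(v)=1\}$.
Applying $a$ with the identity preserves all these facts $p(e_v)$. Since
$a\preceq b$, some substitution $\tau$ for $b$ is applicable in $S$ and preserves
them too.

Fix $u\in U$. The first arguments of $\Ne_u$-facts lie in $\Delta_u$, so $\tau$
maps $\Gamma_u$ into $\Delta_u$. The only member of $\Delta_u$ that satisfies
$p$ is $\gamma_u$, so $\tau(\kappa_u)=\gamma_u$. Since
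$\Ne_u(\gamma_u,\gamma_u)\notin S$, no other member of $\Gamma_u$ goes to
$\gamma_u$. As $\tau$ moves $\kappa_u$, by (c) it cannot fix $y_u$. By ($*$),
$\lambda(v)=\tau(y_v)$ is an assignment satisfying $\varphi$. The row used in
(c) ends in an object satisfying $p$, which must be $\gamma_u$. Among
$\delta_1,\delta_2,\delta_3$, this object occurs only in the position of
$\kappa_u$. Hence $\lambda(u)=\mu(u)$.

Now let $v\in V$. If $\nu(v)=0$, then neither $\gamma_v$ nor $e_v$ satisfies
$p$, so the row used in (d) is $(0,e_v,0)$. If $\nu(v)=1$, that row would delete
$p(e_v)$, and no guard could restore it. Indeed, $0$ and $r_v$ would go to $0$,
and every other parameter that can be guarded occurs in an $\Ne_u$-atom or in a
$\Sel_{v'}$-atom with $v'\ne v$, while $e_v$ occurs in no such fact. So
$\lambda(v)=\nu(v)$ in both cases, and $\lambda$ extends $\mu\cup\nu$.
\end{proof}

\section{Consequences and Limitations}

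\subsubsection*{Comparing with a reference model}

By Theorem~\ref{thm:invariant}, a mismatch in the visible effects that no
renaming repairs is always a difference in behaviour. For clean schemas, the
preconditions can be compared in the same way after passing to cores. In
general, a learner can reproduce every transition, use the fewest possible
parameters, and still differ from a reference schema that is itself minimal.
Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a
SAT oracle computes the minimum number of parameters.

\subsubsection*{Logged arguments}

The hardness of equivalence comes from hiding the arguments. Suppose two untyped
schemas have the same parameters, and we ask whether each substitution explains
the same transitions for both. The identity substitution, applied in $P_a$, in
$P_b$ and in the state of all facts, shows that they must share $P$, $A$ and
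$D$. Next take $d\in D$ and a guard of either schema with the same predicate,
and let $\eta$ be their most general unifier. Applying $\eta$ in the state of
all facts shows that $d\eta$ must lie in both $(A\cup G_a)\eta$ and
$(A\cup G_b)\eta$. These conditions also suffice, since a substitution under
which the guard cancels $d$ factors through $\eta$. They can be checked in
polynomial time.

\subsubsection*{Scope}

We compare schemas on all states, so schemas that we distinguish may still agree
on the states that satisfy a domain's invariants. Our decidability result does
not cover restricted families of instances or domains with different predicates.
The lower bounds use non-injective substitutions and schemas with many
parameters. They do not imply that the small schemas of current benchmarks are
hard to compare.

\section{Conclusion}

We studied what state traces without action arguments determine about a STRIPS
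schema with positive preconditions. The set of all transitions determines the
visible effects and the core. Among clean schemas it determines a unique
smallest one. With either guards or unchecked deletes, there can be
exponentially many smallest schemas, and for bounded predicate arity equivalence
is $\Pi_2^p$-complete and parameter minimisation is $\Sigma_3^p$-complete.
Equality of name-only plans on all instances over shared predicates is
decidable, and is $\Pi_2^p$-complete for bounded arity.

We leave open the exact complexity for unbounded arity, whether the lower bounds
hold with binary predicates, and how the picture changes when equivalence is
required only under given state invariants.

\begin{thebibliography}{99}
\small
\bibitem{admt} Y. Amsterdamer, D. Deutch, T. Milo, and V. Tannen. On provenance
minimization. \emph{ACM Transactions on Database Systems} 37(4), 2012.
\bibitem{balyo} T. Balyo, M. Suda, L. Chrpa, D. \v{S}afr\'anek, S. Gocht,
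F. Dvo\v{r}\'ak, R. Bart\'ak, and G. M. Youngblood. Planning domain model
acquisition from state traces without action parameters. arXiv:2402.10726, 2024.
\bibitem{cm} A. K. Chandra and P. M. Merlin. Optimal implementation of
conjunctive queries in relational data bases. \emph{STOC}, 1977.
\bibitem{cv} S. Chaudhuri and M. Y. Vardi. Optimization of real conjunctive
queries. \emph{PODS}, 1993.
\bibitem{chrpa} L. Chrpa, C. Dodaro, M. Maratea, M. Mochi, and M. Vallati.
Comparing planning domain models using answer set programming. \emph{JELIA},
2023.
\bibitem{cohen} S. Cohen. Equivalence of queries that are sensitive to
multiplicities. \emph{The VLDB Journal} 18(3), 2009.
\bibitem{goesgens} J. G\"osgens, N. Jansen, and H. Geffner. Learning lifted
action models from traces with minimal information about actions and states.
arXiv:2605.18627, 2026.
\bibitem{hn} P. Hell and J. Ne\v{s}et\v{r}il. The core of a graph.
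\emph{Discrete Mathematics} 109, 1992.
\bibitem{jansen} N. Jansen, J. G\"osgens, and H. Geffner. Learning lifted action
models from traces of incomplete actions and states. arXiv:2508.21449, 2025.
\bibitem{sam} B. Juba, H. S. Le, and R. Stern. Safe learning of lifted action
models. \emph{KR}, 2021.
\bibitem{kmt} P. G. Kolaitis, D. L. Martin, and M. N. Thakur. On the complexity
of the containment problem for conjunctive queries with built-in predicates.
\emph{PODS}, 1998.
\bibitem{lequen} A. Lequen, M. C. Cooper, and F. Maris. Homomorphisms and
embeddings of STRIPS planning models. arXiv:2406.16555, 2024.
\bibitem{vdm} R. van der Meyden. The complexity of querying indefinite data
about linearly ordered domains. \emph{Journal of Computer and System Sciences}
54(1), 1997.
\bibitem{mst} M.-L. Mugnier, G. Simonet, and M. Thomazo. On the complexity of
entailment in existential conjunctive first-order logic with atomic negation.
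\emph{Information and Computation} 215, 2012.
\bibitem{reiter} J. Reiter, J. E. Gebler, and H. Geffner. Differentiable
learning of lifted action schemas for classical planning. arXiv:2605.13282, 2026.
\bibitem{shoeeb} S. Shoeeb and T. L. McCluskey. On comparing planning domain
models. \emph{PlanSIG}, 2011.
\bibitem{dval} A. Shrinah, D. Long, and K. Eder. D-VAL: An automatic functional
equivalence validation tool for planning domain models. arXiv:2104.14602, 2021.
\bibitem{stockmeyer} L. J. Stockmeyer. The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3(1), 1976.
\bibitem{wrathall} C. Wrathall. Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3(1), 1976.
\end{thebibliography}

\end{document}
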